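# Approximating quantitative workflow resiliency under user-independent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security policy of a workflow limits who may perform each step, so an execution can get stuck when users are absent. The *quantitative resiliency* $R$ of a workflow is the probability that it completes when steps are assigned optimally, in response to absences as they occur. Known methods for computing $R$ are not fixed-parameter tractable in the number $k$ of steps.

We give a randomized fixed-parameter approximation scheme for $R$, assuming that the constraints are user-independent and that the users' availabilities follow mutually independent Markov chains. For chains with a fixed number of states, the scheme runs in time $O^*(k^{O(k^3)}\varepsilon^{-O(k^2)})$. It approximates $R$ within a factor $1\pm\varepsilon$, however small $R$ is, and provides a $(1-\varepsilon)$-optimal scheduler. Under the same assumptions, we estimate the failure probability $1-R$ to relative error $\varepsilon$ plus additive error $\delta$. For memoryless availability this algorithm is deterministic and, for fixed $k$, polylogarithmic in $1/\delta$.

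Finally, we prove lower bounds. Computing $R$ exactly is #P-hard for three steps. Under the randomized Exponential Time Hypothesis, the optimal exponent of $1/\varepsilon$ is $\Theta(k^2)$ for user-independent constraints and $\Theta(k)$ for separation-of-duty constraints.

## 1. Introduction

A workflow management system assigns the steps of a business process to users. It must respect an authorization policy, which says who is qualified for each step, and constraints such as separation of duty. The Workflow Satisfiability Problem (WSP) asks whether a valid assignment, or *plan*, exists. The number $k$ of steps is usually far smaller than the number $n$ of users, and WSP is fixed-parameter tractable (FPT) in $k$ for *user-independent* constraints, which include most constraints used in practice [4, 22].

An organization also needs to know how often the process will finish, given that people fall ill or are called away. Consider an insurance claim that is assessed, audited and settled, in that order. The assessor must settle the claim and must not audit it. Three clerks are authorized for every step, and each is absent at each step with probability $1/2$, independently.

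A valid plan fixed in advance succeeds with probability $8/64$. A scheduler that sees who is present before assigning each step succeeds with probability $\frac78\cdot\frac34\cdot\frac12=21/64$. If we draw all absences first and then solve WSP, we find a plan with probability $29/64$, but no scheduler has that foresight. The figure the organization needs is $21/64$. Mace, Morisset and van Moorsel [15] introduced this measure under the name *quantitative resiliency*, and computed it by solving a Markov decision process over partial plans and sets of available users.

Crampton, Gutin, Karapetyan and Watrigant [5] gave each user an individual probability of absence at each step. Using their FPT algorithm for the Bi-Objective WSP (BO-WSP), they found a fixed plan with the fewest expected unexecuted steps. They closed by asking for metrics that are as informative as those of Mace et al. and can be computed through BO-WSP.

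In this paper we determine how far the adaptive measure itself is fixed-parameter tractable. Under a standard hypothesis, no FPT algorithm computes it exactly, even in the model of [5]. However, it can be approximated to any relative accuracy in FPT time. This remains true when absences persist over time, in which case the decision process has at least $2^n$ states.

For user-independent constraints and mutually independent users, our contributions are:

- a randomized FPT approximation scheme for quantitative resiliency, together with a near-optimal scheduler (Theorem 1);
- proofs that exact computation is #P-hard and that, under the randomized Exponential Time Hypothesis, the exponent of $1/\varepsilon$ in the scheme is optimal up to a constant factor (Theorems 2 and 3);
- extensions to arbitrary dependence over time and to the weights of BO-WSP (Corollaries 1 and 2);
- algorithms and lower bounds for the failure probability of highly resilient workflows (Theorems 5 and 6).

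Section 2 contains definitions and related work. Section 3 states the main result, and Section 4 proves it. Section 5 treats the failure probability. The lower bounds are proved in the appendices.

## 2. Definitions and related work

We write $[k]=\{1,\dots,k\}$, and $|I|$ for the length of the input. The notation $O^*$ hides a polynomial in $|I|$ of absolute constant degree. The accuracy parameters $\varepsilon,\delta\le 1/2$ are taken to be reciprocals of integers. Randomized algorithms may toss coins of rational bias and must succeed with probability at least $3/4$. Taking a median of repetitions amplifies this probability in the usual way.

### 2.1. Workflows and user-independent constraints

**Definition 1.** A *constrained workflow authorization schema* $W=((S,<),U,A,C)$ consists of a partially ordered set $S=\{s_1,\dots,s_k\}$ of steps, a set $U$ of $n\ge1$ users, an authorization relation $A\subseteq S\times U$ and a set $C$ of constraints. A constraint specifies the permitted assignments of users to a subset of $S$. A plan $\pi:S\to U$ is *valid* if it respects $A$ and satisfies every constraint.

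A constraint is *user-independent* (UI) if it is invariant under permutations of $U$. Its satisfaction then depends only on the *pattern* of the plan, which is the partition of $S$ into blocks of steps that share a user. As usual, we assume that constraints can be checked in polynomial time.

The counting constraints $\mathsf{atmost}(T,r)$ and $\mathsf{atleast}(T,r)$ bound the number of distinct users assigned to $T\subseteq S$. They are UI. Separation of duty is $\mathsf{atleast}(\{s,s'\},2)$, and binding of duty is $\mathsf{atmost}(\{s,s'\},1)$.

### 2.2. User availability

**Definition 2.** An *availability model* consists of a set $\Sigma$ of $q$ states, some of which are designated *available*. Each user $u$ has an initial state and rational stochastic $q\times q$ matrices $M_{u,1},\dots,M_{u,k}$. Different users change state independently.

A *scheduler* executes the workflow in $k$ rounds and sees the current states of all users. In each round it assigns a ready step (an unperformed step whose predecessors have been performed) to an available user. Our results hold for both of the following orders of play.

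- *Observe first*, as in the games of Wang and Li [22]. In round $i$, each user $u$ changes state according to $M_{u,i}$. The scheduler then chooses a step and a user.
- *Announce first.* The scheduler names a ready step $s_j$, and each user $u$ changes state according to $M_{u,j}$. The scheduler then chooses a user for $s_j$.

The two coincide when $s_1<\dots<s_k$.

A model is *memoryless* if, within each matrix, all rows are equal. The model of [5], in which $u$ is absent for step $s$ with probability $\rho(s,u)$, becomes the memoryless two-state announce-first model when these events are taken to be independent. A two-state model is *decremental* if absent users never return.

### 2.3. Related work

Cohen et al. [4] solved WSP with UI constraints in time $O^*(2^{k\log_2 k})$, and Gutin and Wahlström [10] proved a matching conditional lower bound. Resiliency against an adversary who removes a bounded number of users is studied in [22, 5, 7]. Work on quantitative resiliency has relied on general solvers for Markov decision processes, notably probabilistic model checking [15, 16]; see the survey [6]. We know of no earlier FPT algorithm for it, exact or approximate.

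The best general tool we know of is the sparse sampling algorithm of Kearns, Mansour and Ng [14]. Here it gives additive error $\varepsilon$ in time $O^*((nk/\varepsilon)^{O(k)})$. Our scheme keeps its recursive shape, but removes the factor $n^{O(k)}$ and achieves relative error.

Other results in stochastic optimization concern different objectives or regimes. Asymptotically optimal policies for restless bandits [11] use rewards that add up over the arms. The scheme of Fu, Li and Xu [8] concerns probing items, with an internal state of constant size. Malewicz [17] schedules unreliable workers optimally when their number and the width of the precedence order are bounded.

We use colour-coding [1, 18], importance sampling in the manner of Karp, Luby and Madras [13], and multilevel Monte Carlo estimation [9] in its nested form [2, 21]. The marking of users in Section 4.1 is a probabilistic counterpart of the marking step in [5].

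## 3. The quantitative resiliency problem

> **Quantitative Resiliency**
>
> *Input:* A schema $W$ and an availability model.
>
> *Output:* The maximum, $R$, over all schedulers, of the probability of completing a valid plan.

Our main result is the following.

**Theorem 1.** *Suppose that all constraints are UI and that the number $q$ of states is fixed. There is a randomized algorithm that returns a number in $[(1-\varepsilon)R,(1+\varepsilon)R]$ in time*
$$O^*\big(k^{O(k^3)}\,\varepsilon^{-O(k^2)}\big).$$
*There is also a randomized scheduler, running within the same bound, that succeeds with probability at least $(1-\varepsilon)R$. If all constraints are at-least constraints, both bounds improve to $O^*(k^{O(k^2)}\varepsilon^{-O(k)})$.*

The next two theorems, proved in Appendices A and B, show that approximation is necessary and that both exponents of $1/\varepsilon$ have the right order. The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O^*(2^{c_0\nu})$.

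**Theorem 2.** *Computing $R$ is #P-hard, even for three totally ordered steps, two separation-of-duty constraints and decremental availability.*

**Theorem 3.** *Assume rETH. There is $c>0$ such that the following hold for every sufficiently large fixed $k$, even for totally ordered steps and memoryless two-state availability.*

1. *For at-most constraints on at most eight steps each, $R$ cannot be estimated to additive error $\varepsilon$ in time $O(|I|^{ck}\varepsilon^{-ck^2})$.*
2. *For separation-of-duty constraints, $R$ cannot be estimated to additive error $\varepsilon$ in time $O((|I|/\varepsilon)^{ck})$.*

By the second part, exact computation is not FPT in the model of [5], assuming rETH. In particular, it has no FPT reduction to BO-WSP with UI constraints.

### 3.1. Assignment processes

We prove Theorem 1 in a setting that covers both orders of play, as well as weights.

**Definition 3.** An *assignment process* has $k$ rounds, and users with states and matrices as in Definition 2. It has a set $\Lambda$ of at least two *labels*, one of which is $\bot$. Each user $u$ has a *profile* $A_u\subseteq\Lambda\times\Sigma$ containing $\{\bot\}\times\Sigma$. Round $i$ has two stages.

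1. Each user $u$ independently changes state according to $M_{u,j}$, where $j=\kappa(\lambda_1,\dots,\lambda_{i-1})$ is a function of the earlier labels.
2. The scheduler sees the new state vector $y$ and makes a *move* $(\lambda_i,u_i)$. The move must be *legal*, meaning that $(\lambda_i,y(u_i))\in A_{u_i}$.

The *payoff* is $g(\lambda,P)\in[0,1]$, where $\lambda=(\lambda_1,\dots,\lambda_k)$ and $P$ is the partition of $[k]$ into blocks of rounds that share a user. The functions $\kappa$ and $g$ are computable in polynomial time. The *value* of the process is the maximum expected payoff.

The payoff is *split-monotone* if moving a round out of its block into a new singleton block never decreases it. Throughout Sections 3 to 5, $a$ is the number of distinct profiles and
$$K=(kq|\Lambda|)^k .$$

**Theorem 4.** *A randomized algorithm approximates the value of an assignment process within a factor $1\pm\varepsilon$ in time $O^*(a^{O(k)}(K/\varepsilon)^{O(k^2q^2)})$. If the payoff is split-monotone, time $O^*((K/\varepsilon)^{O(k)})$ suffices. Within the same bounds, a randomized scheduler obtains at least $1-\varepsilon$ times the value in expectation.*

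*Proof of Theorem 1 from Theorem 4.* For the observe-first order, take $\Lambda=S\cup\{\bot\}$ and let $\kappa$ return the number of the round. Put $(s,x)$ in $A_u$ if $(s,u)\in A$ and $x$ is an available state. The payoff is $1$ if the labels form a linear extension of $(S,<)$ and the resulting pattern satisfies $C$. It is $0$ otherwise.

For the announce-first order, let each label also name the next step, which determines $\kappa$. Add an opening round that names the first step, uses identity matrices, and whose user is ignored by the payoff.

In both cases the value is $R$, $a\le 2^k$ and $K=k^{O(k)}$. At-least constraints give a split-monotone payoff. ∎

## 4. The approximation scheme

A *chance position* $h$ consists of the moves made in the completed rounds and the current state vector. If rounds remain, the next state vector $y$ has a product distribution $\mathbb P_h$, and we reach the *decision position* $z=(h,y)$. A user is *fresh* if she occurs in no earlier move.

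Let $V$ denote the optimal expected payoff from a position, and let $z\cdot(\ell,u)$ be the chance position reached from $z$ by the move $(\ell,u)$. Then
$$V(h)=\mathbb E_{y\sim\mathbb P_h}V(h,y),\qquad V(z)=\max_{(\ell,u)\text{ legal}}V(z\cdot(\ell,u)).$$

There are two obstacles to evaluating this recursion. The maximum ranges over all users, who may all have different matrices. The expectation ranges over $q^n$ vectors and may be dominated by very rare ones. Sections 4.1 and 4.2 deal with these in turn.

### 4.1. Shortlisting moves

Let $0<\eta\le1/2$. An *$\eta$-shortlist* at a decision position $z$ is a set of legal moves, at least one of which leads to a position of value at least $(1-\eta)V(z)$.

**Proposition 1.** *At any decision position, an $\eta$-shortlist of size $a(K/\eta)^{O(kq^2)}$ can be computed in time $O^*((K/\eta)^{O(1)})$. If the payoff is split-monotone, size $O(k|\Lambda|/\eta)$ suffices.*

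We would like to treat two users as interchangeable when each possible future is about equally likely for both. However, probabilities can range over arbitrarily many orders of magnitude. The key step is to show that only a bounded range matters for each future.

Fix $z=(h,y)$ in round $i$. A *trajectory* of $u$ is a sequence of states $\xi=(\xi_i,\dots,\xi_k)$ with $\xi_i=y(u)$. A *track* is a pair $e=(\lambda,\xi)$ of a label sequence $\lambda\in\Lambda^k$ and a trajectory. There are at most $K$ tracks. Put
$$\mu_u(\lambda,\xi)=\prod_{j=i+1}^k M_{u,\kappa(\lambda_1,\dots,\lambda_{j-1})}(\xi_{j-1},\xi_j).$$
For fixed $u$ and $\lambda$, these numbers sum to $1$ over the trajectories of $u$.

A *scenario* $\mathbf x=(\xi^u)_{u\in U}$ gives each user a trajectory. Let $\sigma$ be a deterministic strategy from $z$, defined also on histories of probability zero. Together with $\mathbf x$, it determines a run, with labels $\lambda^\sigma(\mathbf x)$ and payoff $g^\sigma(\mathbf x)$. By the chain rule, the expected payoff of $\sigma$ is
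$$\sum_{\mathbf x} g^\sigma(\mathbf x)\prod_{u\in U}\mu_u(\lambda^\sigma(\mathbf x),\xi^u).\tag{1}$$
We say that $u$ *follows* the track $(\lambda^\sigma(\mathbf x),\xi^u)$ in $\mathbf x$.

Divide the fresh users into at most $aq$ *groups* by profile and current state. In each group, and for each track $e$ starting in the group's state, *mark* $k+1$ users with the largest values of $\mu_u(e)$. If the group has fewer users, mark them all. Let $t(e)$ be the smallest value among the users marked for $e$. A member $u$ of the group who is not marked for any track has $\mu_u(e)\le t(e)$. Set
$$\beta=\frac{\eta}{4(k+1)K},$$
and call $e$ *light* for such an unmarked user if $\mu_u(e)\le\beta\,t(e)$.

**Lemma 1.** *Let $e$ be light for an unmarked fresh user $u$. For every deterministic strategy $\sigma$, the scenarios in which $u$ follows $e$ contribute at most $(k+1)\beta V(z)$ to (1).*

*Proof.* Let $e=(\lambda,\xi)$. The contribution is $\mu_u(e)\,c$, where
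$$c=\sum_{\mathbf x:\ \xi^u=\xi,\ \lambda^\sigma(\mathbf x)=\lambda} g^\sigma(\mathbf x)\prod_{v\ne u}\mu_v(\lambda,\xi^v).$$
A run uses at most $k$ users, so it avoids one of the $k+1$ users marked for $e$ in the group of $u$. Hence for one of them, $w$, the runs avoiding $w$ contribute at least $c/(k+1)$ to $c$.

Split this contribution according to the trajectory $\zeta$ of $w$, writing it as $\sum_\zeta\mu_w(\lambda,\zeta)c_\zeta$. The weights sum to $1$, so some $\zeta$ has $c_\zeta\ge c/(k+1)$.

Define a strategy $\sigma'$ as follows. It simulates $\sigma$, reporting the trajectory $\xi$ for $u$, the trajectory $\zeta$ for $w$, and the true states of everyone else. It copies the moves of $\sigma$, with $w$ in place of $u$. If $\sigma$ calls on $w$, or a copied move would be illegal, it plays the label $\bot$ from then on.

Suppose that the true trajectory of $w$ is $\xi$, and that the users other than $u$ and $w$ behave as in a scenario counted in $c_\zeta$. All copied moves are then legal, because $A_w=A_u$. The labels are $\lambda$. The pattern is that of the simulated run, because $u$ and $w$ are fresh and that run avoids $w$. None of this depends on the true trajectory of $u$.

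Applying (1) to $\sigma'$ therefore gives
$$V(z)\ge\mu_w(e)\,c_\zeta\ge t(e)\,c/(k+1).$$
Thus $\mu_u(e)\,c\le\beta\, t(e)\,c\le(k+1)\beta V(z)$. ∎

*Proof of Proposition 1.* Call two unmarked users $u,v$ of one group *alike* if, for every track $e$, either $e$ is light for both, or $\mu_u(e)$ and $\mu_v(e)$ lie in a common interval
$$\big(\beta t(e)(1+\eta/4)^j,\ \beta t(e)(1+\eta/4)^{j+1}\big],\qquad j=0,1,\dots.$$
This is an equivalence relation. Choose one representative of each class. List every legal move whose user is marked, is a representative, or is not fresh. This can be done in the stated time.

*Correctness.* Let $\sigma$ be an optimal deterministic strategy, with first move $(\ell,u)$. If this move is not listed, then $u$ is fresh and unmarked. Let $v$ be her representative.

Let $\sigma'$ be $\sigma$ with the names $u$ and $v$ exchanged, both in what it observes and in what it plays. The two users are fresh and share a profile and a current state. Hence $\sigma'$ is a legal strategy from $z$ that starts with $(\ell,v)$. Exchanging $\xi^u$ and $\xi^v$ maps each run of $\sigma$ to a run of $\sigma'$ with the same labels and payoff.

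In the corresponding term of (1), the factor $\mu_u(\lambda,\xi^u)\mu_v(\lambda,\xi^v)$ becomes $\mu_v(\lambda,\xi^u)\mu_u(\lambda,\xi^v)$. If neither user follows a light track, the new term is at least $(1+\eta/4)^{-2}\ge1-\eta/2$ times the old one. By Lemma 1, the remaining terms for $\sigma$ total at most $2K(k+1)\beta V(z)=\eta V(z)/2$. So $\sigma'$ obtains at least $(1-\eta/2)^2V(z)\ge(1-\eta)V(z)$.

*Size.* Each group has at most $(k+1)K$ marked users. To count its classes, note that a user has $d=kq^2$ matrix entries. Fix which of them are zero, in one of $2^d$ ways. Each $\mu_u(e)$ is then either identically zero, or its logarithm is a linear form in the logarithms of the nonzero entries.

Since $\mu_u(e)\le t(e)$, only $O(\eta^{-1}\log(1/\beta))$ interval endpoints matter for each track. The class of $u$ is therefore determined by the signs of $H=(K/\eta)^{O(1)}$ affine functions of at most $d$ real variables. Such functions have at most $(2H+1)^d$ sign vectors: the maximum number $f(H,d)$ satisfies $f(H,d)\le f(H-1,d)+2f(H-1,d-1)$. The list thus has size at most
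$$|\Lambda|\Big(k+aq\big((k+1)K+2^d(2H+1)^d\big)\Big)=a(K/\eta)^{O(kq^2)}.$$

*Split-monotone payoffs.* List all legal moves of users who are not fresh. For each label, also list $\lceil k/\eta\rceil$ legal moves of fresh users, or all of them if there are fewer.

Suppose that the first move $(\ell,u)$ of an optimal strategy $\sigma$ is not listed. For each of the $\lceil k/\eta\rceil$ fresh users $v$ listed for $\ell$, consider playing $(\ell,v)$ and then continuing as $\sigma$ would after $(\ell,u)$. On a run of $\sigma$ that avoids $v$, this only makes the current round a singleton block, so the payoff does not decrease. Every run avoids all but an $\eta$ fraction of these users. Averaging over $v$ completes the proof. ∎

### 4.2. A coarse estimate of the value

We next construct a function that is within a moderate factor of $V$ and whose expectations can be computed exactly. It will serve as the weight for importance sampling.

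**Proposition 2.** *There are a number $N=K^{O(1)}\log(2n)$ and a function $\Phi$ on positions with the following properties.*

1. *$V\le\Phi\le NV$ at every position.*
2. *$\Phi(h)=\mathbb E_{y\sim\mathbb P_h}\Phi(h,y)$ at every nonterminal chance position.*
3. *In time $O^*(K^{O(1)})$ one can compute $\Phi$ and, if $h$ is nonterminal and $\Phi(h)>0$, sample from the distribution*
$$\mathbb Q_h(y)=\mathbb P_h(y)\,\Phi(h,y)/\Phi(h).$$

*Proof.* A *blueprint* $\tau=(\lambda,P,\chi)$ consists of a label sequence, a partition $P$ of $[k]$ and a colouring $\chi:U\to P$. A run *conforms* to $\tau$ if its labels are $\lambda$, its pattern is $P$, and the user of each block $B$ has colour $B$. Let $V_\tau$ be the maximum probability, from a given position, that the completed run conforms to $\tau$.

Naor, Schulman and Srinivasan [18] construct, in time $O^*(2^{O(k)})$, a family of $2^{O(k)}\log(2n)$ maps $U\to[k]$ such that every set of at most $k$ users is mapped injectively by one of them. For every $\lambda$ and $P$, compose these maps with all maps $[k]\to P$. This gives a set $\mathcal T$ of $N=K^{O(1)}\log(2n)$ blueprints, and every run conforms to at least one of them. Define
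$$\Phi=\sum_{\tau=(\lambda,P,\chi)\in\mathcal T}g(\lambda,P)\,V_\tau .$$

A union bound over the runs of an optimal strategy gives $V\le\Phi$. Each summand is at most $V$, so $\Phi\le NV$. Property 2 holds for each $V_\tau$, and hence for $\Phi$.

It remains to compute $V_\tau$. It is zero if the moves already made contradict $\tau$. Otherwise, regard the users as independent chains, with the sequence of matrices prescribed by $\lambda$. Say that $u$ is *able* in round $j$ if the move $(\lambda_j,u)$ is legal in that round. For each block $B\in P$, define a factor $\phi_B$ as follows.

- If the user of $B$ has been chosen, $\phi_B$ is the conditional probability that she is able in all the rounds of $B$ whose moves are still to be made.
- Otherwise, let $j=\min B$. Let $p_u(x)$ be the probability that $u$ is able throughout $B$, given state $x$ in round $j$. Then $\phi_B$ is the conditional expectation of $\max_{u\in\chi^{-1}(B)}p_u(x_u)$, where $x_u$ is the state of $u$ in round $j$. An empty maximum is $0$.

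We claim that $V_\tau=\prod_{B\in P}\phi_B$, by backward induction. At a terminal position both sides are $1$.

At a chance position, each factor is the expectation of its next value. These next values depend on disjoint sets of users, so they are independent. The product is therefore the expectation of the next product.

At a decision position, the move affects only the factor of the block containing the current round. The best legal move consistent with $\tau$ leaves that factor unchanged, and the factor is zero if there is no such move. This proves the claim.

Each factor is computable in polynomial time. The probabilities come from matrix products, and the distribution function of a maximum of independent variables is the product of their distribution functions.

The same formula gives the expectation of $\Phi(h,y)$ when some coordinates of $y$ are prescribed: simply make the next transitions of those users deterministic. We can therefore compute the conditional marginals of $\mathbb Q_h$ and sample $y$ one user at a time. ∎

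### 4.3. The algorithm

Set $\eta=\varepsilon/(2k)$, and let $b$ bound the size of the shortlists in Proposition 1. Put $p=\lceil kN^2\eta^{-2}\ln(8b)\rceil$ and $r=p^2$.

> **Algorithm 1:** $\mathrm{Est}(h)$, for a chance position $h$
>
> 1. If no rounds remain, return the payoff. If $\Phi(h)=0$, return $0$.
> 2. Draw $y_1,\dots,y_r$ independently from $\mathbb Q_h$.
> 3. For each $j$, compute an $\eta$-shortlist at $z_j=(h,y_j)$. Let $Y_j$ be the maximum of $\mathrm{Est}(z_j\cdot(\ell,u))$ over its moves.
> 4. Return $\displaystyle\frac{\Phi(h)}r\sum_{j=1}^r\frac{Y_j}{\Phi(z_j)}$.

*Proof of Theorem 4.* Consider a call that reaches line 2. By Proposition 2, the variables $V(z_j)/\Phi(z_j)$ are independent, lie in $[1/N,1]$ and have mean $V(h)/\Phi(h)$. Call it *accurate* if their average is within a factor $1\pm\eta$ of that mean.

By Hoeffding's inequality, a call is inaccurate with probability at most $2\exp(-2r\eta^2/N^2)$, whatever its position. At most $(rb)^k$ calls reach line 2, and
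$$2r\eta^2/N^2\ \ge\ 2pk\ln(8b)\ \ge\ k\ln(8b)+2k\ln p\ \ge\ \ln\big(8(rb)^k\big).$$
So all calls are accurate with probability at least $3/4$.

In that event, induction on the number $i$ of remaining rounds gives
$$(1-\eta)^{2i}V(h)\le\mathrm{Est}(h)\le(1+\eta)^iV(h).$$
In each round, one factor $1-\eta$ comes from the shortlist and a factor $1\pm\eta$ comes from sampling. At the initial position, the estimate is within a factor $1\pm\varepsilon$ of the value.

The bit length of each intermediate result is polynomial in the size of the recursion tree and in $K$ and $|I|$. The total time is thus $O^*\big((bK\varepsilon^{-1}\log(2n))^{O(k)}\big)$. Since $(\ln 2n)^k\le 2n\cdot k!$, this is $O^*((bK/\varepsilon)^{O(k)})$. Substituting the two values of $b$ gives the stated bounds.

For the scheduler, put $\varepsilon'=\varepsilon/(3k)$. At each decision position $z$ that actually occurs, estimate the values of all successors, of which there are at most $n|\Lambda|$. Amplify so that, with probability at least $1-\varepsilon'$, all estimates are within a factor $1\pm\varepsilon'$. Play the move with the largest estimate. The resulting position has expected value at least
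$$\frac{(1-\varepsilon')^2}{1+\varepsilon'}V(z)\ge(1-3\varepsilon')V(z).$$
Over $k$ rounds, the scheduler retains at least a fraction $1-\varepsilon$ of the value. ∎

### 4.4. General availability and weights

Theorem 4 does not need $q$ to be constant. Taking a user's state to be her availability history gives $q<2^{k+1}$ and removes the Markov assumption. We may also take the payoff to be the fraction of steps performed validly before the execution first fails.

**Corollary 1.** *Suppose that the constraints are UI and that the users are mutually independent. Let each user's availability over the $k$ rounds have an arbitrary, explicitly given distribution on $\{0,1\}^k$. Then $R$, and the maximum expected number of steps performed before failure, can be approximated within a factor $1\pm\varepsilon$ in randomized time $O^*(\varepsilon^{-f(k)})$, for a computable function $f$.*

In BO-WSP [5], the policy may be violated at a price. A plan $\pi$ has an authorization weight $\omega_A(\pi)=\sum_u\omega(\pi^{-1}(u),u)$, where $\omega\ge0$ and $\omega(\emptyset,u)=0$. It also has a constraint weight $\omega_C(\pi)$, which for UI constraints depends only on its pattern. The weights are computable in polynomial time. Let $R(B_A,B_C)$ be the maximum probability of completing a plan with $\omega_A\le B_A$ and $\omega_C\le B_C$.

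**Corollary 2.** *For weighted UI constraints and fixed $q$, one can compute, in randomized time $O^*(\varepsilon^{-f(k)})$ with $f$ computable, a number $\hat R$ with*
$$(1-\varepsilon)R(B_A,B_C)\le\hat R\le(1+\varepsilon)R((1+\varepsilon)B_A,B_C).$$

*Proof.* Let $G=k/\varepsilon$. Define the *level* of a pair $(T,u)$ as $\min\{G+1,\lfloor G\,\omega(T,u)/B_A\rfloor\}$. If $B_A=0$, let the level be $0$ when $\omega(T,u)=0$, and $G+1$ otherwise.

In the proof of Theorem 1, take $A=S\times U$ and extend each label that performs a step by a pair $(T,j)$. The extended label is legal for $u$ if the original label is legal and $j$ is the level of $(T,u)$. The payoff is $1$ exactly when:

- the labels describe a complete execution, and $\omega_C\le B_C$;
- each $T$ is the set of steps given so far to that round's user; and
- the levels in the last rounds of the blocks sum to at most $G$.

These conditions depend only on the labels and the pattern. A plan with $\omega_A\le B_A$ meets the last condition. A plan that meets it has $\omega_A\le(G+k)B_A/G=(1+\varepsilon)B_A$. There are at most $(G+2)^{2^k}$ profiles, so Theorem 4 applies. ∎

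## 5. The probability of failure

When $R$ is close to $1$, the informative quantity is $F=1-R$. Applying Theorem 1 with accuracy about $F$ would cost a factor $F^{-O(k^2)}$. We now reduce the exponent of this factor to a constant, up to logarithms, and remove it for memoryless availability.

**Theorem 5.** *Suppose that all constraints are UI and that $q$ is fixed. Let $L=k\varepsilon^{-1}\log(2/\delta)$. A number $\hat F$ with $|\hat F-F|\le\varepsilon F+\delta$ can be computed*

1. *by a randomized algorithm in time $O^*(L^{O(k^2)}\delta^{-4})$;*
2. *deterministically in time $O^*(L^{O(k^2)})$, if availability is memoryless.*

*Proof.* We work with the assignment process and write $F=1-V$ at every position. Set
$$\eta=\frac{\varepsilon}{2k},\qquad \beta=\frac{\delta}{8k^2q},\qquad c=2kq\beta=\frac{\delta}{4k}.$$
Call two users *similar* if they have the same profile and each pair of corresponding matrix entries either are both below $\beta$, or lie in a common interval $[\beta(1+\frac\eta{2k})^j,\beta(1+\frac\eta{2k})^{j+1})$ with $j\ge0$ an integer. There are $L^{O(k)}$ similarity classes.

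Let $h'$ arise from a chance position $h$ by exchanging two similar users, in both the moves and the state vector. We claim that
$$F(h')\le e^\eta F(h)+c.\tag{2}$$
To see this, play from $h'$ an optimal strategy for $h$ with the two names exchanged. With probability at most $2kq\beta=c$, one of the two users makes a transition whose entry is below $\beta$. Any other run is at most $(1+\frac\eta{2k})^{2k}\le e^\eta$ times as likely as the corresponding run from $h$, and has the same payoff. This proves (2).

*Part 2.* In a memoryless model, the value of a chance position does not depend on its state vector. We compute $\hat F(h)$ recursively, with exact values at terminal positions.

For each label, recurse on the moves of the users who are not fresh, and on the move of one fresh user from each similarity class. Use that user's estimate for all fresh members of her class. Let $\hat F(h)$ be the expectation, over $y$, of the smallest estimate among the legal moves. This is the expected minimum of $n$ independent variables, so it can be computed exactly.

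With $i$ rounds remaining, (2) and induction give
$$\hat F\le e^{i\eta}(F+ic)\qquad\text{and}\qquad F\le e^{i\eta}(\hat F+ic).$$
For $i=k$, these imply the required accuracy. The recursion tree has size $L^{O(k^2)}$.

*Part 1.* At each decision position, allow only the users who are not fresh, and one fresh user for each combination of similarity class and current state. This leaves at most $b=L^{O(k)}$ moves. Let $\tilde F$ be the optimal failure probability in this restricted process. By (2) and induction, at the initial position,
$$F\le\tilde F\le e^{k\eta}(F+kc)\le(1+\varepsilon)F+\delta/2.$$
It suffices to estimate $\tilde F$ to additive error $\delta/2$. We use a nested multilevel estimator, following [9, 2, 21].

For a chance position $h$ with $i$ rounds remaining and an integer $m\ge0$, we construct an estimator $Z_m(h)$ of $\tilde F(h)$. It has mean squared error at most $4^{-m}$ and visits at most $C_i16^m$ positions. For $i=0$ it is exact, and $C_0=1$.

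Let $d=\lceil\log_4b\rceil$. At a decision position $z$, put $Y_0(z)=0$. For $j\ge1$, let $Y_j(z)$ be the minimum of $Z_{j+d}$ over the allowed successors. The squared error of a minimum is at most the sum of the squared errors. So $Y_j(z)$ estimates $\tilde F(z)$ with mean squared error at most $4^{-j}$, for every $j\ge0$.

Define $Z_m(h)$ as the sum, over $j=1,\dots,m+1$, of the average of $8^{m+3-j}$ copies of
$$Y_j(h,y)-Y_{j-1}(h,y),\qquad y\sim\mathbb P_h,$$
where all copies are independent. The expectations telescope, so the bias is at most $2^{-m-1}$. Each difference has second moment at most $9\cdot4^{-j}$, so the variance is at most
$$\sum_{j=1}^{m+1}9\cdot4^{-j}\,8^{j-m-3}\le4^{-m}/2.$$
The mean squared error is therefore at most $4^{-m}$. The number of positions visited is
$$O\Big(\sum_{j=1}^{m+1}8^{m+3-j}\,b\,C_{i-1}16^{j+d}\Big)=O(b^3C_{i-1}16^m).$$
Hence $C_k=L^{O(k^2)}$. Choose the least $m$ with $2^{-m}\le\delta/4$, and apply Markov's inequality to the squared error. ∎

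Since $(\ln x)^k\le k!\,x$ for $x\ge1$, we obtain relative error $\varepsilon$ for $F$ in FPT time whenever $F\ge|I|^{-O(1)}$. For memoryless availability, the same holds whenever $F\ge2^{-|I|^{1/k^2}}$.

The next theorem, proved in Appendices B and C, shows that the exponent in part 2 has the right order and that part 2 does not extend to chains with memory.

**Theorem 6.** *Consider estimating $F$ to error $F/2+\delta$, for totally ordered steps, at-most constraints and two-state availability.*

1. *Assume rETH. There is $c>0$ such that, for every sufficiently large fixed $k$, this cannot be done in time $O(|I|^{ck}(\log(1/\delta))^{ck^2})$, even for memoryless availability.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be done in time polynomial in $|I|$ and $\log(1/\delta)$ for general two-state chains, even for $k=11$.*

## 6. Concluding remarks

For UI constraints and independent users, the optimal probability of completing a workflow can be approximated to any relative accuracy in FPT time, and nearly attained by an FPT scheduler. Thus the adaptive measure of Mace et al. can be combined with the tractability sought in [5], provided that approximation is accepted. Under rETH, the two kinds of counting constraint behave differently: the optimal exponent of $1/\varepsilon$ is $\Theta(k)$ for at-least constraints and $\Theta(k^2)$ for at-most constraints.

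These are worst-case complexity results. We have not implemented the algorithms, and the factor $k^{O(k^3)}$ is too large for direct use. We do not know whether it can be reduced to $k^{O(k^2)}$, or whether Theorem 1 can be derandomized.

Independence between users is used throughout. Our results therefore do not cover models that cap the total number of absences, or in which whole departments become unavailable together. It would be useful to know which forms of correlation preserve tractability.

## Appendix A. Proof of Theorem 2

We reduce from counting the perfect matchings of a graph $G$, which is #P-hard. The argument passes through subset products, as does the hardness proof for total variation distance in [3].

Give the vertices distinct small primes, with product $B$. For an edge $e$, let $w_e$ be the product of the primes at its ends. A set $X$ of edges is a perfect matching exactly when $w(X):=\prod_{e\in X}w_e$ equals $B$.

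The users are $u_1,u_2,u_3$ and the edges. The steps are $s_1<s_2<s_3$, and $s_1$ is separated from each of the other two. Step $s_1$ is authorized for $u_1$ and $u_2$, step $s_2$ for $u_1$ and the edges, and step $s_3$ for $u_2$ and $u_3$.

All users start available. Edge $e$ leaves in round 1 with probability $1/2$. If still present, it leaves in round 2 with probability $1/w_e$. User $u_3$ leaves in round 3 with probability $\theta$. There are no other departures.

Let $X$ be the set of edges present in round 1. Giving $s_1$ to $u_1$ leads to failure with probability $1/w(X)$, and giving it to $u_2$ leads to failure with probability $\theta$. Hence
$$F=\mathbb E\min\{1/w(X),\theta\}.$$
For a positive integer $j$, this is linear in $\theta$ on $[\frac1{j+1},\frac1j]$, with slope $\Pr[w(X)\le j]$. Its values at $\theta=\frac1{B+1},\frac1B,\frac1{B-1}$ therefore determine $\Pr[w(X)=B]$. This probability is $2^{-|E(G)|}$ times the number of perfect matchings. ∎

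## Appendix B. Proofs of Theorem 3 and Theorem 6(1)

The reductions test whether an integer $d$ is zero by means of the identity
$$(1-Q\theta^d)(1-Q\theta^{-d})=(1-Q)^2-Q\Delta(d),\qquad\Delta(d)=\theta^d+\theta^{-d}-2.\tag{3}$$
For $0<\theta<1$ we have $\Delta(0)=0$, while $\Delta(d)\ge\Delta(1)=(1-\theta)^2/\theta$ for every integer $d\ne0$.

### B.1. The source problem

In Exact-One SAT, each clause has at most three literals, and exactly one of them must be true. We may assume that each variable occurs in at most three clauses. Under rETH, there is $c_1>0$ such that this problem on $\nu$ variables cannot be solved in randomized time $O(2^{c_1\nu})$.

This follows from the sparsification lemma [12] and the usual linear-size reduction (cf. [20]). A disjunction $x\vee y\vee z$ becomes the clauses $(\neg x,v_1,v_2)$, $(v_2,y,v_3)$ and $(v_3,v_4,\neg z)$, with new variables $v_i$. The occurrences of each variable are then replaced by copies, chained by clauses $(x,\neg x')$.

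Fix an integer $m$, and let $\nu$ be large compared with $m$. Split the variables into sets $X_1,\dots,X_m$ of size at most $\lceil\nu/m\rceil$. Sort the clauses into at most $m^3$ kinds, according to which sets $X_i$ they meet. Distribute each kind as evenly as possible among sets $C_1,\dots,C_m$.

Then $|C_j|=O(\nu/m)$. The set $X_{ij}$ of variables of $X_i$ that occur in $C_j$ satisfies
$$|X_{ij}|\le3\big(3|X_i|/m+m^3\big)\le10\nu/m^2.$$

A *user of row $i$* is an assignment to $X_i$. A *user of column $j$* is an assignment to the variables of $C_j$ that satisfies $C_j$. We may assume that every column has a user, since otherwise the formula is unsatisfiable.

In both constructions below, availability is memoryless. We write $\rho(s,u)$ for the probability that $u$ is absent at step $s$, and all unspecified values are $0$.

### B.2. At-most constraints

Let $D=2^{\lceil10\nu/m^2\rceil}$, and number the assignments to each $X_{ij}$ by integers in $[0,D)$. For $u$ in row $i$ and $v$ in column $j$, let $x_j(u)$ and $y_i(v)$ be the numbers of their restrictions to $X_{ij}$. The formula is satisfiable if and only if we can choose a user $u_i$ from each row and a user $v_j$ from each column so that all the differences
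$$d_{ij}=x_j(u_i)-y_i(v_j)$$
vanish. We test these $m^2$ equations with only $10m$ steps, by letting random absences choose which equation is tested.

Let $0<\theta,\gamma<1$ be parameters, and put $Q=\theta^D$. The steps are totally ordered, in three phases.

1. *Selection.* Step $r_i$ is authorized for the users of row $i$, and step $c_j$ for the users of column $j$.
2. *Flags.* Each of the $2m$ *lines* $\ell$ (rows and columns) has two private users $p_\ell,p'_\ell$ and two steps $g_\ell,g'_\ell$. Only $p_\ell$ is authorized for $g_\ell$. Both are authorized for $g'_\ell$, and $\rho(g'_\ell,p_\ell)=\gamma$. The line is *flagged* if its two steps receive different users.
3. *Tests.* The steps $a_j^+,a_j^-$ are authorized for all row users and one spare user. The steps $b_i^+,b_i^-$ are authorized for all column users and a second spare user. For row users $u$ and column users $v$, set
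$$\rho(a_j^+,u)=\theta^{x_j(u)},\quad\rho(b_i^+,v)=\theta^{D-y_i(v)},\quad\rho(a_j^-,u)=\theta^{D-x_j(u)},\quad\rho(b_i^-,v)=\theta^{y_i(v)}.$$

There are two families of constraints. For any three lines, their six flag steps may have at most five users. For each row $i$, column $j$ and sign $\pm$, at most seven users may perform the eight steps consisting of $r_i,a_j^\pm,c_j,b_i^\pm$ and the flag steps of the two lines.

Each scope consists of pairs of steps, and different pairs draw on disjoint sets of users. Each constraint therefore says that one of its pairs shares a user. So at most two lines may be flagged. Moreover, if row $i$ and column $j$ are flagged, then for each sign either $u_i$ performs $a_j^\pm$ or $v_j$ performs $b_i^\pm$.

Flags only add requirements, so an optimal scheduler flags a line only when forced to. It uses $u_i$ and $v_j$ in the relevant tests whenever they are present, and the spare users otherwise. The two tests for row $i$ and column $j$ fail independently, with probabilities $Q\theta^{d_{ij}}$ and $Q\theta^{-d_{ij}}$.

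Let $P_3$ be the probability of at least three forced flags, and let $w=\gamma^2(1-\gamma)^{2m-2}$. By (3),
$$F=P_3+wm^2(2Q-Q^2)+wQ\min_{(u_i),(v_j)}\sum_{i,j}\Delta(d_{ij}).\tag{4}$$
The last term is $0$ if the formula is satisfiable, and at least $wQ\Delta(1)$ otherwise. The other terms are known numbers.

*Theorem 3(1).* Take $\gamma=1/2$ and $\theta=1-1/D$. Then $Q\ge1/4$, and the gap in (4) is at least $4^{-m-1}D^{-2}$. So additive error $\varepsilon=4^{-m-2}D^{-2}$ suffices to decide satisfiability.

The instance has length $2^{O(\nu/m)}$ and can be built in that time, and $1/\varepsilon=2^{O(\nu/m^2)}$. The hidden constants are absolute. Given $k$, take $m=\lfloor k/10\rfloor$ and pad the workflow with unconstrained steps for a user who is always present. The supposed algorithm then solves Exact-One SAT in time $2^{O((c+1/m)\nu)}$. For small $c$ and large $k$, this contradicts rETH.

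*Theorem 6(1).* Take $\theta=1/(64m^2)$ and $\gamma=Q/(4m^3)$. Then $w\ge\gamma^2/2$, and
$$P_3\le\binom{2m}3\gamma^3\le\gamma^2Q/3\le wQ.$$
By (4), $F\le3m^2wQ$ if the formula is satisfiable, and $F\ge16m^2wQ$ otherwise. An estimate with error $F/2+\delta$, where $wQ/2\le\delta\le wQ$, separates these cases. Here $\log(1/\delta)=O(D\log m)=2^{O(\nu/m^2)}$, so the same running-time calculation applies. ∎

### B.3. Separation of duty

We encode the formula by sums, following Pătraşcu and Williams [19]. Number the clauses of $C_j$ from $0$. For a row user $u$, now let $x_j(u)$ be the integer whose $l$th base-4 digit counts the literals of the $l$th clause of $C_j$ that $u$ makes true. Let $t_j$ be the integer with digit $1$ for every clause of $C_j$.

When one user $u_i$ is chosen from each row, adding the numbers $x_j(u_i)$ causes no carries. So the formula is satisfiable if and only if some choice makes all the differences $d_j=\sum_ix_j(u_i)-t_j$ vanish.

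Let $n'$ be the number of row users. Put $E=4^{\max_j|C_j|}$, $H=2n'E$ and $\theta=1-1/H$, so that $Q=\theta^H$ lies in $[1/4,1/2]$. Define
$$e_j^+(u)=x_j(u),\qquad e_j^-(u)=E-x_j(u),\qquad t_j^+=t_j,\qquad t_j^-=mE-t_j.$$
Add one spare user $u_0$, with $e_j^\pm(u_0)=H+t_j^\pm-\sum_ue_j^\pm(u)\ge0$, where the sum runs over the row users.

The workflow consists of the selection steps $r_1,\dots,r_m$, followed by $2m$ test steps $a_j^\pm$. Each test step is authorized for everyone and is separated from every $r_i$. Set $\rho(a_j^\pm,u)=\theta^{e_j^\pm(u)}$.

Step $a_j^\pm$ is blocked exactly when all unselected users are absent, which has probability $Q\theta^{\mp d_j}$. By (3),
$$R=\max_{(u_i)}\prod_{j=1}^m\big((1-Q)^2-Q\Delta(d_j)\big).$$
Every factor lies in $[0,(1-Q)^2]$. Thus $R=(1-Q)^{2m}$ if the formula is satisfiable. Otherwise $R$ is smaller by at least $(1-Q)^{2m-2}Q\Delta(1)\ge4^{-m}H^{-2}$.

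The workflow has $3m$ steps. Its length, its construction time and the reciprocal of the gap are all $2^{O(\nu/m)}$. Taking $m=\lfloor k/3\rfloor$ and arguing as before proves Theorem 3(2). ∎

## Appendix C. Proof of Theorem 6(2)

Let $G$ be a graph on $[\nu]$, and let $\iota(G)$ be its number of independent sets. It is well known that approximating $\iota(G)$ within any constant factor is NP-hard. Indeed, replacing each vertex by $2\nu$ nonadjacent twins gives a count within a factor $2^\nu$ of $(4^\nu-1)^{\alpha}$, where $\alpha$ is the independence number of $G$.

Add an isolated vertex $0$. Each vertex $v$ is a user, with $x_1(v)=x_2(v)=2v$. Each ordered pair $(v,v')$ of vertices, not necessarily distinct, is also a user. It has $y_1=2v$, and it has $y_2=2v'$ if $vv'$ is an edge and $y_2=2v'+1$ otherwise. Put $D=2\nu+2$, $\theta=2^{-\nu-6}$ and $Q=\theta^D$.

The first two steps, $r_1$ and $r_2$, are authorized for the vertices. Vertex $0$ is present at both. Every other vertex is present at $r_1$ with probability $1/2$ and keeps its state at $r_2$. The third step, $c$, is authorized for the pairs, all of which are present.

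Then come eight memoryless test steps $a_i^\pm,b_i^\pm$, for $i=1,2$. Their authorizations, spare users and probabilities are as in Appendix B.2, with vertices as row users and pairs as column users. The constraints are $\mathsf{atmost}(\{r_i,a_i^\pm,c,b_i^\pm\},3)$, for each $i$ and each sign.

Selecting vertices $v_1,v_2$ and a pair $e$ gives success probability
$$\prod_{i=1}^2\big((1-Q)^2-Q\Delta(d_i)\big),\qquad d_i=x_i(v_i)-y_i(e).$$
Both differences can be made zero exactly when the vertices present span an edge. Otherwise the best choice has $d_1=0$ and $|d_2|=1$. Hence
$$F=1-(1-Q)^4+\Gamma\,\iota(G),\qquad\Gamma=(1-Q)^2Q\,\Delta(1)\,2^{-\nu}.$$

By the choice of $\theta$, we have $\Gamma\ge4Q\ge1-(1-Q)^4$. It follows that $\Gamma\iota(G)\le F\le2\Gamma\iota(G)$ and $F\ge4Q$. An estimate of $F$ with error $F/2+Q$ therefore approximates $\iota(G)$ within a constant factor. The instance has eleven steps and polynomial length, and $\log(1/Q)=O(\nu^2)$. ∎
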